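\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{prop}{\bf Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Walking a Wide Corridor with Few Gait Switches: Sharp Asymptotics for Typical Transients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how often a limit-cycle walker must change gait to advance along a straight corridor. We consider an exactly known, noise-free stride model with one straight gait and finitely many turning gaits. Each gait contracts exponentially on a common invariant set, and the nominal turning angles are rational multiples of $\pi$. If the transients that follow a switch are ignored, the number of switches needed to cover a distance $L$ grows at least linearly, for all but finitely many initial headings. Transients change this answer. Suppose that the equilibria are distinct and that two turning gaits have bi-Lipschitz stride maps. Then, for a prevalent set of smooth perturbations of the heading maps that preserve the nominal gaits, in every sufficiently wide corridor and for almost every initial heading, the least number of switches is $(1+o(1))\ln L/\ln\ln L$. A single plan that must continue forever is more expensive: the smallest possible upper limit of its switch count divided by $\ln L/\ln\ln L$ is exactly $4$. Neither constant depends on the number of gaits or on their convergence rates, and both are attained under any prescribed dwell time.
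\end{abstract}

\section{Introduction}

A robot that walks by composing a few periodic gaits can steer only by switching among them. Stability analysis limits how frequently it may do so, because each switch excites a transient that needs time to decay. Navigation imposes the opposite requirement. A robot whose heading is slightly wrong will eventually meet a wall, and must switch before it does. The first requirement is well understood. This paper concerns the second, and asks how \emph{few} switches are enough to keep walking along a corridor.

\subsection{Main theme and relation to prior work}

We work in the framework of Narkhede, Motahar, Veer and Poulakakis~\cite{source}. There, each gait is a stride map with a stable fixed point, and the displacement produced by a stride depends on the current gait state. A planner keeps the robot in a safe corridor while respecting a dwell-time constraint. The basic library of~\cite{source} consists of straight walking and turns of $\pm45^\circ$.

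Nominally, this library offers eight headings. If none is parallel to the corridor, the robot has to zigzag, and the number of switches grows linearly with distance. The actual heading, however, also contains the effect of every past transient, and that effect depends on the lengths of the preceding runs. By choosing how many times to walk around its turning circles, the robot can adjust its heading without making any additional switch.

We find the exact value of this freedom for typical transients, in a noise-free model with rational turning angles and in a sufficiently wide corridor (Theorem~\ref{thm:main}). For almost every initial heading, covering a given distance $L$ takes asymptotically
\begin{equation}\label{eq:Lambda}
\Lambda(L)=\frac{\ln L}{\ln\ln L}
\end{equation}
switches. Walking forever takes $4\Lambda(L)$, in the sense of the upper limit. The factor $4$ appears because an accurate heading cannot be refined cheaply: each correction has to pay again for the accuracy that the robot already had.

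\subsection{Related work}

To our knowledge, these switch counts have not been studied before. We describe the closest work and the ideas that we borrow.

\subsubsection{Gait composition and dwell time}
Planning with asymptotically stable gait primitives was developed in~\cite{gregg}. Explicit dwell-time conditions for such plans appear in~\cite{motahar,veerTAC,source}, and the average dwell time is due to~\cite{hespanha}. These results bound the switching rate that stability permits; they do not give the rate that a task requires. The effect of transients on the displacement is modeled in~\cite{driftless}, with the aim of reducing drift. Steering through continuously adjustable parameters, as in~\cite{shih}, lies outside the finite-library setting considered here.

\subsubsection{Reachability with finitely many actions}
Reachable sets of quantized control systems may be discrete or dense~\cite{bicchi}, and controllability of maneuver automata with continuous coasting times is treated in~\cite{frazzoli}. Our question requires a rate of density, measured per switch. The principle that history-dependent sums typically avoid arithmetic resonance is familiar in hyperbolic dynamics; see~\cite{dolgopyat}.

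\subsubsection{Random subset sums}
Sums of subsets of independent random numbers approximate targets with exponentially small error~\cite{kklo,lueker}. Our steering result uses a second-moment argument of this type. The additional work is to find independent summands in the transients of a smooth system, to obtain the optimal accuracy per switch, and to keep the robot in a bounded region.

\subsubsection{Doubling strategies}
The number $4$ is the optimal deterministic ratio in online bidding~\cite{chrobak}, and the optimality of geometric sequences in such problems is classical~\cite{gal}. We include the short argument that we need. What is new is that corridor walking obeys the bidding inequality, although the planner has complete information.

\subsubsection*{Notation}
The plane is identified with $\mathbb{C}$. For an angle $\alpha$, we write $|\alpha|_{2\pi}$ and $|\alpha|_\pi$ for its distances to $2\pi\mathbb{Z}$ and $\pi\mathbb{Z}$. A set of angles is $\varepsilon$-dense if every point of $\mathbb{R}/2\pi\mathbb{Z}$ is within $\varepsilon$ of it. The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on the plan or on its length.

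\section{Overview: Counting Switches in a Corridor}

This section states the problem and explains the three main steps of its solution. Proofs are given in the appendices.

\subsection{Problem formulation: Gaits, plans and costs}

Let $\cP=\{0,1,2,\dots\}$ be a finite index set and let $\cZ\subset\mathbb{R}^d$ be compact. Gait $p\in\cP$ has a stride map $P_p:\cZ\to\cZ$ with fixed point $z_p^*$, a Lipschitz translation map $t_p:\cZ\to\mathbb{C}$, and a Lipschitz heading map $h_p:\cZ\to\mathbb{R}$. Under a switching signal $\sigma$, the position $\xi$, heading $\theta$ and gait state $z$ evolve by
\begin{equation}\label{eq:model}
\begin{aligned}
\xi(k+1)&=\xi(k)+e^{\ii\theta(k)}\,t_{\sigma(k)}(z(k)),\\
\theta(k+1)&=\theta(k)+h_{\sigma(k)}(z(k)),\\
z(k+1)&=P_{\sigma(k)}(z(k)).
\end{aligned}
\end{equation}
This is the stride model of~\cite{source}, with displacements expressed in the body frame as in its Appendix~D. The nominal turning angle of gait $p$ is $\psi_p=h_p(z_p^*)$. The first two conditions below are assumed throughout.

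\begin{enumerate}[{C}.1)]
\item There are $C_1\ge1$ and $\lambda\in(0,1)$ such that
\[
\|P_p^k(z)-P_p^k(z')\|\le C_1\lambda^k\|z-z'\|
\]
for all $p\in\cP$, $k\ge0$ and $z,z'\in\cZ$.
\item Gait $0$ is straight: $\psi_0=0$ and $t_0(z_0^*)=\ell>0$. Every other gait turns: $\psi_p\notin2\pi\mathbb{Z}$. There is an integer $N\geq 2$ with $N\psi_p\in2\pi\mathbb{Z}$ for all $p$.
\item The fixed points are distinct, and there is $\mu\in(0,1)$ with $\|P_p(z)-P_p(z')\|\ge\mu\|z-z'\|$ on $\cZ$ for $p=1,2$.
\end{enumerate}

A common invariant set corresponds to the case of unit dwell time, which is the case used for predictive planning in~\cite{source}. Condition C.1 holds, for example, if each $P_p$ is a contraction in a norm of its own. The nominal angles in~\cite{source} are whole numbers of degrees, in agreement with C.2.

The robot starts in steady straight walking with an arbitrary heading $\varphi$. Thus $\xi(0)=0$, $\theta(0)=\varphi$, $z(0)=z_0^*$, and by convention $\sigma(-1)=0$. A \emph{switch} is a time $k\ge0$ with $\sigma(k)\ne\sigma(k-1)$. A \emph{run} is a maximal sequence of consecutive strides in one gait.

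\begin{definition}
Fix a half-width $w>0$. A \emph{plan} is a finite or infinite signal for which $|\operatorname{Im}\xi(k)|\le w$ at all times. Let $S_\sigma(L)$ be the number of switches that the plan $\sigma$ makes before $\operatorname{Re}\xi\ge L$ first holds, with $S_\sigma(L)=\infty$ if it never holds. Put $S(L)=\inf_\sigma S_\sigma(L)$. A plan is \emph{endless} if $\sup_k\operatorname{Re}\xi(k)=\infty$, and its \emph{switching coefficient} is
\[
\beta(\sigma)=\limsup_{L\to\infty}\frac{S_\sigma(L)}{\Lambda(L)}.
\]
\end{definition}

As in~\cite{source}, the corridor constraint is imposed once per stride.

\subsection{Difficulties and contributions}

\subsubsection{The information carried by a switch}
A straight run of length $L$ needs a heading error of order $1/L$. At that accuracy, the transient of a run is negligible after about $\ln L$ strides. Each switch therefore offers about $\ln L$ distinguishable choices, which suggests that $\Lambda(L)$ switches are necessary. Section~\ref{sec:runs} provides the estimates behind this count.

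\subsubsection{Using almost all of this information}
Many different signals could produce nearly the same heading. In Section~\ref{sec:regular} we construct blocks of turning runs whose heading changes can be perturbed independently. Sums of these changes fill the circle at the rate allowed by the count, while the robot circles in a bounded region.

\subsubsection{The cost of repeated corrections}
A maneuver between two long straight runs must have a very small net turn. For a typical library, such maneuvers are rare, so only a small fraction of the choices is available. We show that the costs of successive long runs consequently \emph{add}. This is the source of the factor $4$.

\section{Runs and Maneuvers: Main Properties}
\label{sec:runs}

\subsection{Runs: Convergence to the nominal motion}

The total heading transient of gait $p$ from the state $z$ is
\begin{equation}\label{eq:omega}
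\omega_p(z)=\sum_{k\ge0}\big(h_p(P_p^k(z))-\psi_p\big).
\end{equation}
The quantity $\theta+\omega_0(z)$ is constant along a straight run. We call it the \emph{course} of that run. It is the heading to which the robot would converge if it never switched again.

\begin{prop}\label{prop:run}
The maps $\omega_p$ are Lipschitz, and there are Lipschitz maps $v_p:\cZ\to\mathbb{C}$ such that $k$ strides of gait $p$ from $(\xi,\theta)=(0,0)$ and state $z$ give, uniformly in $z$,
\begin{align}
\theta(k)&=k\psi_p+\omega_p(z)-\omega_p(P_p^k(z)),\label{eq:run-theta}\\
\xi(k)&=e^{\ii\omega_p(z)}t_p(z_p^*)\sum_{l<k}e^{\ii l\psi_p}+v_p(z)+O(\lambda^k).\label{eq:run-xi}
\end{align}
In particular, there is $C_0$ such that a turning run stays within $C_0$ of its starting position, and the displacement over $k$ straight strides with course $\alpha$ is within $C_0$ of $k\ell e^{\ii\alpha}$.
\end{prop}

The proofs for this section are in Appendix~\ref{app:runs}. By Proposition~\ref{prop:run}, a straight run of length $k$ and course $\alpha$ in a plan satisfies $k\ell|\sin\alpha|\le2w+C_0$. Hence
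\begin{equation}\label{eq:aim}
|\alpha|_\pi\le C/k,
\end{equation}
where $C$ depends on $w$.

\subsection{Maneuvers: Dependence on long runs}

A \emph{maneuver} is a finite sequence of runs that begins and ends with a turning run. It may contain straight runs. Placed between two straight runs, a maneuver with $m-1$ runs uses $m$ switches. We also allow the empty maneuver, for which $m=0$. Let $\Theta(u,z)$ be the change of course produced by the maneuver $u$ when it starts at the state $z$, and write $\Theta(u)=\Theta(u,z_0^*)$.

\begin{prop}\label{prop:compare}
Let $u,u'$ be maneuvers with $m$ switches and the same sequence of gaits. Suppose that corresponding run lengths are either equal, or both at least $T$ and congruent modulo $N$. Then
\[
|\Theta(u,z)-\Theta(u',z')|_{2\pi}\le C^m\big(\lambda^T+\|z-z'\|\big).
\]
\end{prop}

\subsection{Libraries without lasting transients}

Two familiar idealizations serve as a comparison. In the first, the transients do not affect the heading. In the second, the gaits are deadbeat.

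\begin{prop}\label{prop:baseline}
Fix $w>0$.
\begin{enumerate}[(i)]
\item If every $h_p$ is constant and $\varphi\notin(\pi/N)\mathbb{Z}$, then $S(L)+1\ge cL$.
\item If every $P_p$ is constant, then $S(L)+1\ge cL^{1/(|\cP|^2+3)}$ for almost every $\varphi$.
\end{enumerate}
Here $c$ may depend on $w$ and $\varphi$.
\end{prop}

\section{Optimal Switch Counts}

\subsection{Preliminaries: Typical transients}

We keep the nominal gaits as designed, and vary the effect of the transients on the heading. Let $\cF$ be the space of tuples $f=(f_p)_{p\in\cP}$ of real functions in $C^\infty(\mathbb{R}^d)$ with $f_p(z_p^*)=0$, with its usual Fr\'echet topology. The \emph{library perturbed by $f$} has heading maps $h_p+f_p$ and unchanged maps $P_p$ and $t_p$. Conditions C.1--C.3 are preserved.

\begin{definition}[From~\cite{christensen,hunt}]
A Borel set $\mathcal{E}\subset\cF$ is \emph{prevalent} if there is a random element $F$ of $\cF$ such that, for every $f\in\cF$, we have $f+F\in\mathcal{E}$ almost surely.
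\end{definition}

Prevalence extends the notion of full Lebesgue measure to infinite-dimensional spaces. Prevalent sets are dense, and countable intersections of them are prevalent.

\subsection{Main result: Finite and endless corridors}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:model} under conditions C.1 and C.2.
\begin{enumerate}[(i)]
\item For almost every $\varphi$ and every $w>0$,
\[
\liminf_{L\to\infty}S(L)/\Lambda(L)\ge1.
\]
\end{enumerate}
Assume also C.3. There is a prevalent set of $f\in\cF$ for which the perturbed library has the following properties.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item There is $w_0$ such that, for every $w\ge w_0$ and every $\varphi$,
\[
\limsup_{L\to\infty}S(L)/\Lambda(L)\le1,
\]
and some endless plan has $\beta(\sigma)\le4$. For any given $N_{\rm d}$, both bounds are attained by plans that have at least $N_{\rm d}$ strides between successive switches and make $O(\ln^2L)$ turning strides before reaching distance $L$.
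\item For almost every $\varphi$ and every $w>0$, every endless plan has $\beta(\sigma)\ge4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For these libraries, for $w\ge w_0$ and for almost every $\varphi$, the theorem gives
\[
\lim_{L\to\infty}\frac{S(L)}{\Lambda(L)}=1
\qquad\text{and}\qquad
\min_{\sigma\ \mathrm{endless}}\beta(\sigma)=4 .
\]
In the optimal endless plan that we construct, the length of each straight run is approximately the square of the previous one.

That plan advances at the full asymptotic speed of $\ell$ per stride, whatever the dwell time. In contrast, under the hypotheses of Proposition~\ref{prop:baseline}(i), an average dwell time $N_{\rm a}$ limits the speed to $C/N_{\rm a}$.

The rationality assumption in C.2 cannot simply be dropped. If some $\psi_p/\pi$ is irrational, a robot in a wide corridor can circle in gait $p$ until its course is as accurate as desired. Two switches then suffice for any given $L$.

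\section{Regular Libraries: Steering and Counting}
\label{sec:regular}

This section identifies three properties of a library that imply parts (ii) and (iii) of Theorem~\ref{thm:main}. Condition C.3 is assumed unless stated otherwise.

\subsection{Blocks of turning runs}

A \emph{block of scale $n$} is a tuple $b=(k_1,\dots,k_j)$ with $j=2n+1$ and $N2^n\le k_i<N2^{n+1}$, where $k_i\equiv0$ modulo $N$ for odd $i$ and $k_i\equiv1$ for even $i$. There are $2^{n(2n+1)}$ such blocks. We add one \emph{infinite block}, denoted by $\infty$. Write $p^k$ for a run of $k$ strides in gait $p$. For a large multiple $T$ of $N$, the blocks are executed as
\begin{equation}\label{eq:words}
u_b=\mathsf{2}^{k_1}\mathsf{1}^{k_2}\cdots\mathsf{2}^{k_j}\mathsf{1}^{T+1},
\qquad u_\infty=\mathsf{2}^{T}\mathsf{1}^{T+1},
\end{equation}
read from left to right. The last run returns the gait state almost to $z_1^*$.

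Let $X(b)$ be the limit as $T\to\infty$, modulo $2\pi$, of the heading change along $u_b$ from $z_1^*$. By \eqref{eq:run-theta}, it is the heading change over the first $j$ runs plus $\psi_1+\omega_1(\zeta_b)$, where
\[
\zeta_b=P_2^{k_j}\circ\cdots\circ P_1^{k_2}\circ P_2^{k_1}(z_1^*).
\]
Similarly, $X(\infty)=\omega_2(z_1^*)+\psi_1+\omega_1(z_2^*)$.

The \emph{value} of a finite list of blocks is the sum of their values $X$, and its \emph{cost} is its total number of runs. A list is \emph{proper} if, for each finite $n$, its blocks of scale $n$ contain at most $4^n$ runs in total.

For an integer $A\ge1$, let $n(A)$ be the largest $n\geq 0$ with $n^32^n\le A$. Given $n_0$, consider the proper lists made of infinite blocks and blocks with scales in $[n_0,n(A)]$. Let $\kappa_{n_0}(A)$ be the least $\kappa$ such that the values of these lists of cost at most $\kappa$ are $e^{-A}$-dense.

\subsection{Regularity: Definition and prevalence}

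For $A\ge3$, let $\cU(A,m)$ be the set of maneuvers with $m$ switches whose runs all have length at most $A\ln A$. Then
\begin{equation}\label{eq:H}
|\cU(A,m)|\le e^{mH(A)},\qquad H(A)=\ln(|\cP|A\ln A),
\end{equation}
and $H(A)=(1+o(1))\ln A$.

\begin{definition}
A library is \emph{regular} if:
\begin{enumerate}[{R}.1)]
\item $X(\infty)/\pi$ is irrational.
\item For each sufficiently large $n_0$, $\kappa_{n_0}(A)\le(1+o(1))A/\ln A$ as $A\to\infty$.
\item For all large integers $A$, and all integers $1\le m\le A$ and $0\le a\le A$,
\[
\big|\{u\in\cU(A,m):|\Theta(u)|_\pi\le e^{-a}\}\big|\le A^4e^{mH(A)-a}.
\]
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:prevalent}
Under C.1--C.3, the set of $f\in\cF$ for which the perturbed library is regular is prevalent.
\end{prop}

The proof is in Appendix~\ref{app:prevalent}. Note that regularity does not involve the translation maps $t_p$.

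\subsection{Consequences for steering and for long runs}

Properties R.1 and R.2 allow the robot to take any course with high accuracy, at the optimal cost and in bounded space.

\begin{prop}\label{prop:steer}
For a regular library there is $D>0$ with the following property. Fix $N_{\rm d}$. For every large integer $A$ and every angle $\alpha$, there is a maneuver $u$ such that:
\begin{enumerate}[(i)]
\item $|\Theta(u)-\alpha|_{2\pi}\le2e^{-A}$.
\item Uniformly in $\alpha$, the maneuver has at most $(1+o(1))A/\ln A$ switches and $O(A^2)$ strides. Each run has length at least $N_{\rm d}$.
\item From any pose and gait state, the robot stays within $D$ of its starting position while executing $u$.
\end{enumerate}
\end{prop}

Property R.3 forces a plan to pay separately for each of several long straight runs.

\begin{prop}\label{prop:budget}
Fix $J\ge1$. If $J=1$, assume only C.1 and C.2; otherwise assume R.3 as well. For almost every $\varphi$ and every $w>0$, the following holds for all large integers $A$. Suppose that a plan contains, in this order, distinct straight runs of lengths $k_1\le\dots\le k_J$, with $k_1\ge A\ln A$. Let $M$ be the number of switches up to and including the start of the last of them. If $M\le A$, then
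\begin{equation}\label{eq:budget}
\sum_{l=1}^J\min\{\ln k_l,A\}\le M\,H(A)+7J\ln A.
\end{equation}
\end{prop}

Both propositions are proved in Appendix~\ref{app:consequences}.

\section{Conclusion}

This paper determined the number of gait switches needed to walk along a wide corridor, for libraries with rational turning angles and typical transients. The count is asymptotically $\ln L/\ln\ln L$ for a given distance, and four times as large, in the upper limit, for the best endless plan. The transients are essential: ignoring them gives at least linear growth, and deadbeat gaits give at least a power of $L$.

The results are asymptotic and assume an exact model without noise. They describe a limit on what gait composition can achieve, and we do not provide an efficient algorithm for finding the maneuvers. Prevalence also does not certify any particular library. We do not know whether the same constants are typical among analytic or mirror-symmetric libraries. Finally, our upper bounds require room to circle; the optimal count in narrower corridors remains open.

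\appendices

\section{Proof of Propositions~\ref{prop:run}--\ref{prop:baseline}}
\label{app:runs}

\subsection{Proof of Proposition~\ref{prop:run}}

By C.1, the $k$th term of \eqref{eq:omega} has supremum and Lipschitz constant $O(\lambda^k)$. Thus $\omega_p$ is Lipschitz and $\omega_p(z_p^*)=0$. Equation \eqref{eq:run-theta} follows by telescoping.

Put $z_l=P_p^l(z)$. The translation at stride $l$ is $e^{\ii(l\psi_p+\omega_p(z))}t_p(z_p^*)+r_l(z)$, where
\[
r_l(z)=e^{\ii(l\psi_p+\omega_p(z))}\big[e^{-\ii\omega_p(z_l)}t_p(z_l)-t_p(z_p^*)\big].
\]
The bracket has supremum and Lipschitz constant $O(\lambda^l)$, and hence so does $r_l$. Taking $v_p=\sum_lr_l$ gives \eqref{eq:run-xi}. The geometric sum in \eqref{eq:run-xi} is bounded for a turning gait and equals $k$ for the straight gait. This proves the last assertion.

\subsection{Proof of Proposition~\ref{prop:compare}}

Let $\Delta_i$ be the distance between the two gait states after $i$ runs. If the $i$th runs have equal lengths, then $\Delta_i\le C_1\Delta_{i-1}$. Otherwise both end within $C\lambda^T$ of the same fixed point. Therefore $\Delta_i\le C^i(\lambda^T+\Delta_0)$.

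By \eqref{eq:run-theta} and C.2, the heading changes over the $i$th runs differ modulo $2\pi$ by at most $C(\Delta_{i-1}+\Delta_i)$. The terms $\omega_0$ in the initial and final courses are Lipschitz in the state. Summing these bounds proves the claim.

\subsection{Proof of Proposition~\ref{prop:baseline}}

In case (i), every course lies in $\varphi+(2\pi/N)\mathbb{Z}$, which has positive distance from $\pi\mathbb{Z}$. By \eqref{eq:aim}, straight runs have bounded length. Every run then has bounded displacement, and a plan with $m$ switches has at most $m+1$ runs.

In case (ii), each run of gait $p$ ends at $z_p^*$. A course is thus the sum of $\varphi$, a multiple of $2\pi/N$, and one term $\omega_q(z_p^*)$ for each switch from $p$ to $q$. Put $\nu=|\cP|^2$. With at most $m$ switches, there are at most $N(m+1)^\nu$ possible offsets from $\varphi$. By the Borel--Cantelli lemma, for almost every $\varphi$ there is $c>0$ such that all these courses satisfy $|\alpha|_\pi\ge c(m+1)^{-\nu-2}$, for every $m$. By \eqref{eq:aim}, the distance covered is at most $C(m+1)^{\nu+3}$.

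\section{Proof of Proposition~\ref{prop:prevalent}}
\label{app:prevalent}

The quantities $X(b)$ and $\Theta(u)$ depend continuously on $f\in\cF$, so R.1--R.3 define a Borel set. We construct a random $F\in\cF$ that depends only on $N$ and the maps $P_p$, and show that the heading maps $h+F$ give a regular library almost surely. The same argument then applies with $h+f$ in place of $h$, for any $f\in\cF$.

\subsection{Separation of the blocks}

Let $\{p,q\}=\{1,2\}$. The orbit $P_p^k(z_q^*)$ converges to $z_p^*\ne z_q^*$. It therefore never returns to $z_q^*$, and its points with $k\ge1$ stay a positive distance from $z_q^*$. By C.1, there is $\delta>0$ such that the balls $U_q=\{z\in\cZ:\|z-z_q^*\|\le\delta\}$ satisfy
\begin{equation}\label{eq:wander}
\operatorname{dist}\big(P_p^k(U_q),U_q\big)\ge\delta\qquad(k\ge1).
\end{equation}
Letting $k\to\infty$ also gives $\operatorname{dist}(z_p^*,U_q)\ge\delta$.

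Choose $n_*\geq 2$ so that $P_p^k(\cZ)\subset U_p$ for $p=1,2$ and $k\ge2^{n_*}$. From now on, only scales $n\ge n_*$ are used. In every block started at $z_1^*$, each run of gait $p$ then starts in $U_q$. Put
\[
\rho_n=\delta\,\mu^{(2n+1)N2^{n+1}}.
\]

\emph{Claim:} Let $b=(k_1,\dots,k_j)$ have scale $n$, and let $b'$ be any block. Every state at which $h_1$ is evaluated in the series defining $X(b')$ is at distance at least $\rho_n$ from $\zeta_b$, except for the first stride of the last run when $b'=b$.

\emph{Proof of the claim:} Since $\zeta_b\in U_2$, inequality \eqref{eq:wander} covers every stride that is not the first of its run. For $b'=\infty$, the remaining state is $z_2^*$, and C.3 gives $\|\zeta_b-z_2^*\|\ge\mu^{k_j}\delta$.

For finite $b'$, a remaining state is reached from $z_1^*$ by an initial segment $(k'_1,\dots,k'_i)$ of $b'$, with $i$ odd. Let $s$ be the length of the longest common final segment of this tuple and $b$. If $s\ge1$, the two blocks have the same scale, so $i\le j$. The case $s=i=j$ is the stated exception. Two other cases are possible.

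\emph{Case (a):} $s<i$ and $s<j$. The runs of lengths $k_{j-s}\ne k'_{i-s}$ use the same gait $p$, and both start in $U_q$. Apply C.3 as many times as the smaller length, and then \eqref{eq:wander}. This shows that their final states are at least $\mu^{k_{j-s}}\delta$ apart.

\emph{Case (b):} $s=i<j$. Before the $s$ common runs, one state is $z_1^*$ and the other lies in $P_1^{k_{j-s}}(U_2)$. By C.3, they are again at least $\mu^{k_{j-s}}\delta$ apart.

In both cases, applying C.3 along the common runs leaves a distance of at least $\delta\mu^{k_1+\dots+k_j}\ge\rho_n$. This proves the claim.

\subsection{The random perturbation and property R.1}

Let $\chi$ be a smooth function on $\mathbb{R}^d$ with $\chi(0)=1$ that vanishes outside the open unit ball. Take independent standard normal variables $g$ and $g_b$, with one $g_b$ for each finite block. Put $\tau_n=\exp(-n^22^n)$. Define $F_p(z)=g\|z-z_p^*\|^2$ for $p\ne1$, and
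\[
F_1(z)=g\|z-z_1^*\|^2+\sum_{n\ge n_*}\ \sum_{b\text{ of scale }n}\tau_ng_b\,\chi\Big(\frac{z-\zeta_b}{\rho_n}\Big).
\]
Since $\ln(1/\rho_n)=O(n2^n)$, we have $\sum_n2^{n(2n+1)}\tau_n\rho_n^{-s}<\infty$ for every $s$. The series therefore converges almost surely in every $C^s$ norm. All its terms vanish at $z_1^*$, so $F\in\cF$.

By the claim, the perturbed value of a block of scale $n$ is
\begin{equation}\label{eq:indep}
X(b)=\bar X(b)+\tau_ng_b,
\end{equation}
where $\bar X(b)$ depends on no random variable except $g$. The value $X(\infty)$ also depends only on $g$. It is affine in $g$, with slope at least $\|z_1^*-z_2^*\|^2>0$. Hence R.1 holds almost surely.

\subsection{Property R.2}

Fix $n_0\ge n_*$ and write $\kappa=\kappa_{n_0}$. By R.1, repetitions of the infinite block alone show that $\kappa(A)<\infty$ for every $A$. For large $A$, put
\begin{gather*}
n=n(A),\quad A'=n^22^n,\quad \tau=\tau_n=e^{-A'},\quad\varepsilon=e^{-A},\\
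Q=\big\lfloor2^{n(2n+1)}/A^3\big\rfloor,\qquad r=\lceil A/\ln Q\rceil.
\end{gather*}
Then $A'\le A/n$, $n(A')<n$ and $n\ln2=(1+o(1))\ln A$. It follows that $\ln Q=(1+o(1))(2n+2)\ln A$. Thus $r$ blocks of scale $n$ have cost
\begin{equation}\label{eq:cost}
(2n+2)r=(1+o(1))\frac{A}{\ln A}\le A\le4^n.
\end{equation}
We will show that
\begin{equation}\label{eq:recursion}
\Pr\big[\kappa(A)>\kappa(A')+(2n+2)r\big]\le7e^{A-cA^{3/2}}.
\end{equation}

Condition on $g$ and on the variables $g_b$ of scales below $n$. This fixes all the means $\bar X(b)$. It also fixes $\kappa(A')$ and a $\tau$-dense set of values of proper lists of cost at most $\kappa(A')$. Call these lists \emph{coarse}. They contain no block of scale $n$.

From the blocks of scale $n$, form $A^2$ disjoint groups, each made of $r$ disjoint sets of $Q$ blocks. This is possible because $r\le A$. Fix a target angle $\alpha$ and one group. A \emph{selection} takes one block from each of the $r$ sets of the group. There are $Q^r\ge1/\varepsilon$ selections. By the pigeonhole principle, there is a family $\mathcal{W}$ of selections with
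\[
\eta:=|\mathcal{W}|\,\varepsilon/\tau\ge1/7
\]
whose sums of means all lie in one arc of length $\tau$.

Choose a coarse list whose value is within $\tau$ of $\alpha$ minus the center of that arc. If we append a selection $s\in\mathcal{W}$, then by \eqref{eq:indep} the resulting value differs from $\alpha$, modulo $2\pi$, by $Y_s-x_s$. Here $Y_s=\tau\sum_{b\in s}g_b$, and $x_s$ is fixed by the conditioning, with $|x_s|\le2\tau$. Let $V$ count the selections $s\in\mathcal{W}$ with $|Y_s-x_s|\le\varepsilon/2$.

Each $Y_s$ is centered normal with variance $r\tau^2$. Its density is at most $1/(\tau\sqrt r)$ everywhere, and at least $c/(\tau\sqrt r)$ on $[-3\tau,3\tau]$. Two distinct selections share at most $r-1$ blocks. Their covariance matrix therefore has determinant at least $\tau^4(r^2-(r-1)^2)\ge\tau^4r$, and their joint density is at most $1/(\tau^2\sqrt r)$. Since $\varepsilon\le\tau$,
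\[
\mathbb{E}V\ge\frac{c\eta}{\sqrt r},\qquad
\mathbb{E}V^2\le\frac{\eta+\eta^2}{\sqrt r}.
\]
The Cauchy--Schwarz inequality gives
\[
\Pr[V>0]\ge\frac{(\mathbb{E}V)^2}{\mathbb{E}V^2}\ge\frac{c}{\sqrt A},
\]
with an absolute constant $c$.

The groups are conditionally independent, so all of them miss $\alpha$ with probability at most $e^{-cA^{3/2}}$. Take a union bound over an $(\varepsilon/2)$-dense set of at most $7e^A$ targets. The extended lists are proper by \eqref{eq:cost}, and \eqref{eq:recursion} follows.

By the Borel--Cantelli lemma, almost surely
\[
\kappa(A)\le\kappa(A')+(1+o(1))A/\ln A
\]
for all large $A$. Put $\gamma(A)=\kappa(A)(\ln A)/A$. Since $A'=o(A)$ and $\ln A'\sim\ln A$, we obtain $\gamma(A)\le o(1)\gamma(A')+1+o(1)$. Induction shows that $\gamma$ is bounded. The same inequality then gives $\limsup\gamma\le1$. There are countably many choices of $n_0$, so R.2 holds almost surely.

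\subsection{Property R.3}

Condition on all the $g_b$. For a nonempty maneuver $u$, the quantity $\Theta(u)$ is affine in $g$. Its slope is a sum of nonnegative terms, and the first stride contributes at least $\min_{p\ne0}\|z_0^*-z_p^*\|^2>0$. A normal variable whose variance is bounded below has uniformly bounded density modulo $\pi$. Hence
\[
\Pr\big[|\Theta(u)|_\pi\le e^{-a}\big]\le Ce^{-a},
\]
uniformly in $u$. By \eqref{eq:H} and Markov's inequality, R.3 fails for a given triple $(A,m,a)$ with probability at most $CA^{-4}$. There are $A(A+1)$ pairs $(m,a)$ for each $A$. The Borel--Cantelli lemma completes the proof.

\section{Proof of Propositions~\ref{prop:steer} and~\ref{prop:budget}}
\label{app:consequences}

\subsection{Proof of Proposition~\ref{prop:steer}}

Take $n_0$ large enough for R.2, with $2^{n_0}\ge N_{\rm d}$; one further lower bound on $n_0$ is imposed below. By R.2, there is a proper list $b_1,\dots,b_r$ of cost at most $(1+o(1))A/\ln A$, with finite scales in $[n_0,n(A)]$, whose value is within $e^{-A}$ of $\alpha-\omega_1(z_0^*)-\omega_0(z_1^*)$. Using \eqref{eq:words}, set
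\[
u=\mathsf{1}^T u_{b_1}\cdots u_{b_r}.
\]
As $T\to\infty$ through multiples of $N$, the state at the start of each block tends to $z_1^*$. Thus, modulo $2\pi$,
\[
\Theta(u)\longrightarrow\omega_1(z_0^*)+\sum_iX(b_i)+\omega_0(z_1^*).
\]
By Proposition~\ref{prop:compare}, the error is at most $C^A\lambda^T$. Choose $T=O(A)$, with $T\ge A$, so that this error is at most $e^{-A}$. The maneuver has at most $A$ runs, each of length $O(A)$ and at least $N_{\rm d}$. This proves (i) and (ii).

For (iii), observe that after its first run the maneuver consists of pairs of runs. Each pair is a run of gait $2$ with length $0$ modulo $N$, followed by a run of gait $1$ with length $1$ modulo $N$. Let $k',k''$ be these lengths, and let $k$ be the length of the preceding run. By C.1 and Proposition~\ref{prop:run}, the body-frame displacement of the pair differs from one fixed rigid motion $\Gamma$ by $O(\lambda^k+\lambda^{k'}+\lambda^{k''})$.

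The rotation angle of $\Gamma$ is $X(\infty)$, which is nonzero modulo $2\pi$ by R.1. So $\Gamma$ fixes a point $o$ of the body frame. Over one pair, the world position of $o$ changes by $O(\lambda^k+\lambda^{k'}+\lambda^{k''})$. Since the list is proper, the sum of these changes is at most
\[
C\Big(\sum_{n\ge n_0}4^n\lambda^{2^n}+A\lambda^T\Big),
\]
where $C$ does not depend on $n_0$. This is at most $1$ when $n_0$ and $A$ are large. The starting positions of all pairs are then within $2|o|+1$ of each other. Each turning run moves the robot by at most $C_0$, so (iii) holds with $D=2|o|+3C_0+1$.

\subsection{Proof of Proposition~\ref{prop:budget}}

We first remove a null set of initial headings. Fix a large $A$ and integers $m_l,a_l\in[0,A]$ for $1\le l\le J$, with $m_l\ge1$ for $l\ge2$. Consider the angles $\varphi$ for which there are $u_l\in\cU(A,m_l)$ such that
\begin{equation}\label{eq:chain}
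\begin{gathered}
|\Theta(u_{l+1})|_\pi\le e^{-a_l}\quad(1\le l<J),\\
\Big|\varphi+\sum_{l=1}^J\Theta(u_l)\Big|_\pi\le e^{-a_J}.
\end{gathered}
\end{equation}
Count the choices of $u_1$ by \eqref{eq:H}, and those of $u_2,\dots,u_J$ by R.3. Each choice confines $\varphi$ to a set of measure at most $4e^{-a_J}$. The total measure is therefore at most
\[
4A^{4(J-1)}\exp\Big(H(A)\sum_lm_l-\sum_la_l\Big).
\]
This is at most $4A^{-2J-4}$ unless
\begin{equation}\label{eq:chain-bound}
\sum_la_l\le H(A)\sum_lm_l+6J\ln A.
\end{equation}
There are at most $(A+1)^{2J}$ choices of the integers. By the Borel--Cantelli lemma, for almost every $\varphi$ and all large $A$, \eqref{eq:chain} implies \eqref{eq:chain-bound}. The exceptional set does not depend on $w$, and R.3 was not used if $J=1$.

Now take a plan as in the statement. Let $\alpha_l$ be the course of the $l$th specified run, and put $\alpha_0=\varphi$. For $l\ge2$, consider the nonempty maneuver between runs $l-1$ and $l$. For $l=1$, consider everything before the first specified run, omitting any initial straight strides. The switch counts $m_l$ of these maneuvers sum to $M$.

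In each maneuver, shorten every run longer than $A\ln A$ by a multiple of $N$, to a length in $(A\ln A-N,A\ln A]$. Call the result $u_l\in\cU(A,m_l)$. Each original maneuver starts within $C\lambda^{A\ln A}$ of $z_0^*$. For large $A$, Proposition~\ref{prop:compare} gives
\[
|\alpha_l-\alpha_{l-1}-\Theta(u_l)|_{2\pi}\le C^A\lambda^{A\ln A-N}\le e^{-A}.
\]
Moreover, $|\alpha_l|_\pi\le C/k_l$ by \eqref{eq:aim}, and the $k_l$ are nondecreasing. Hence \eqref{eq:chain} holds with
\[
a_l=\lfloor\min\{\ln k_l,A\}-C'\rfloor,
\]
where $C'$ depends only on the library, $w$ and $J$. These integers lie in $[0,A]$ for large $A$. Inequality \eqref{eq:chain-bound} now gives \eqref{eq:budget}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Proposition~\ref{prop:prevalent}, it suffices to prove parts (ii) and (iii) for regular libraries.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Suppose that $L$ is large and $S(L)\le\Lambda(L)$. An optimal plan reaches distance $L$ with at most $\Lambda(L)+1$ runs. By Proposition~\ref{prop:run}, one of them is straight and has length at least $L/\ln L$. Proposition~\ref{prop:budget}, with $J=1$ and $A=\lceil\ln L\rceil$, gives
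\[
\ln L-\ln\ln L\le S(L)H(A)+7\ln A.
\]
Since $H(A)\sim\ln\ln L$, we obtain $S(L)\ge(1-o(1))\Lambda(L)$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Put $E=D+C_0+4\ell$ and $w_0=2E$. We build the plans from \emph{stages}. A stage with a large integer parameter $A$ starts with lateral offset $y=\operatorname{Im}\xi$, where $|y|\le E$. It starts either at time $0$ or after at least $e^{A/2}$ straight strides. Let $K=\lceil e^A\rceil$.

By Propositions~\ref{prop:steer} and~\ref{prop:compare}, one maneuver brings the course within $3e^{-A}$ of $-\arcsin(y/(\ell K))$. The stage consists of this maneuver followed by $K$ straight strides. During the maneuver, $|\operatorname{Im}\xi|\le E+D$. After $k\le K$ of the straight strides, Proposition~\ref{prop:run} gives
\[
\big|\operatorname{Im}\xi-y(1-k/K)\big|\le D+C_0+3\ell Ke^{-A}\le E.
\]
The stage thus stays in the corridor and ends with lateral offset at most $E$. For large $A$, it advances the robot by at least $\ell e^A/2$. It uses at most $(1+o(1))A/\ln A$ switches and $O(A^2)$ turning strides, and it respects the dwell time.

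For a given distance $L$, use one stage with $A=\lceil\ln(2L/\ell)\rceil$. This gives $S(L)\le(1+o(1))\Lambda(L)$.

For an endless plan, concatenate the stages with $A_i=2^i$ for $i\ge i_0$, where $i_0$ is large. If distance $L$ is first reached in stage $i>i_0$, then $L\ge\ell e^{A_{i-1}}/2$. Hence
\begin{align*}
S_\sigma(L)&\le(1+o(1))\sum_{l=i_0}^i\frac{A_l}{\ln A_l}\\
&=(4+o(1))\frac{A_{i-1}}{\ln A_{i-1}}\le(4+o(1))\Lambda(L).
\end{align*}
In both constructions, the number of turning strides before distance $L$ is $O(\ln^2L)$.

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

An endless plan with finitely many switches ends in an infinite straight run. By \eqref{eq:aim}, its course lies in $\pi\mathbb{Z}$, which is possible for only countably many $\varphi$. Exclude these angles, together with the null sets of Proposition~\ref{prop:budget} for all $J$.

Let $\sigma$ be an endless plan with $\beta=\beta(\sigma)<\infty$. Its straight runs are finite. Their lengths are unbounded, since otherwise $S_\sigma(L)$ would grow at least linearly. Call a straight run a \emph{record} if it is longer than all earlier straight runs. Let $k_1<k_2<\cdots$ be the record lengths, and put $a_i=\ln k_i$. Let $M_i$ count the switches up to and including the start of record $i$.

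Until record $i+1$ starts, the robot has not reached distance
\[
L_i=M_{i+1}(\ell k_i+C_0)+1.
\]
Therefore $M_{i+1}\le S_\sigma(L_i)\le(\beta+o(1))\Lambda(L_i)$. In particular, $\ln L_i=a_i+O(\ln\ln L_i)$, so $\ln L_i\sim a_i$ and
\begin{equation}\label{eq:M}
M_{i+1}\le(\beta+o(1))\frac{a_i}{\ln a_i}.
\end{equation}

Take $A=\lceil a_{i+1}\rceil$, so that $M_{i+1}\le A$ for large $i$. Applying Proposition~\ref{prop:budget} to record $i+1$ alone, and using \eqref{eq:M}, gives
\[
\frac{a_{i+1}}{\ln a_{i+1}}\le(\beta+o(1))\frac{a_i}{\ln a_i}.
\]
The ratios $a_{i+1}/a_i$ are therefore bounded for large $i$.

Now fix any $J$. By this bound, $k_{i+2-J}\ge A\ln A$ for large $i$, and $H(A)\sim\ln a_i$. We can thus apply Proposition~\ref{prop:budget} to records $i+2-J,\dots,i+1$. With \eqref{eq:M}, it yields the bidding inequality
\begin{equation}\label{eq:bidding}
\sum_{s=2-J}^{1}\frac{a_{i+s}}{a_i}\le\beta+o(1).
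\end{equation}

Let $q\in[1,\infty)$ be a limit point of $a_I^{1/I}$ as $I\to\infty$. For fixed $s$ and a fixed large $i_1$, telescoping and the bound on consecutive ratios give
\[
\prod_{i=i_1}^{I}\frac{a_{i+s}}{a_i}=a_I^s\,e^{O(1)}.
\]
Average \eqref{eq:bidding} over $i_1\le i\le I$, apply the inequality of arithmetic and geometric means to each term, and let $I\to\infty$ along the subsequence that defines $q$. This gives $\sum_{s=2-J}^1q^s\le\beta$. Since $J$ is arbitrary, we must have $q>1$, and
\[
\beta\ge\frac{q^2}{q-1}=4+\frac{(q-2)^2}{q-1}\ge4.
\]
This completes the proof.

\end{document}
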